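# Which recurrent networks are shallow?

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost every recurrent network based on the Tensor Train (TT) decomposition has only exponentially wide shallow equivalents. Khrulkov, Novikov and Oseledets proved this, observed only a polynomial gap in their experiments, and suggested that natural tasks might lie in the exceptional set of measure zero. We ask how large that set is and what it contains. Fix the recurrent width $r$ and let the input length $d$ grow. The networks with a shallow equivalent of width $R$ occupy a fraction $1/r$ of the dimension of the TT variety when $r\le R=o(d)$. As soon as $R/d\to\infty$, the fraction becomes exactly $1-(2r-3)/r^2$, and it stays there for every subexponential $R$. It is attained by networks that add up scores of short blocks of the input. We also show that a subexponential shallow equivalent exists if and only if, in suitable bases for the hidden states, the network has subexponentially many paths. With shared weights, the shallow width grows either polynomially or exponentially, and we give an algebraic criterion that decides which.

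## 1 Introduction

Depth separation theorems for tensor networks usually hold for almost all weights. Cohen et al. (2016) proved such a theorem for convolutional networks, and Khrulkov et al. (2018) proved one for recurrent networks. The latter says that, for even $d$, almost every tensor with $d$ modes of size $n$ and TT-ranks at most $r$ has CP-rank at least $\min(n,r)^{d/2}$.

Trained weights need not be typical. On CIFAR-10, Khrulkov et al. found only a polynomial advantage for the recurrent model. Among the possible reasons, they mention that functions fitting natural data may belong to the negligible set on which the two ranks are polynomially related. Their theorem shows that this set has positive codimension. It leaves open whether the set holds little more than the narrow shallow networks, or retains nearly all the degrees of freedom of the recurrent model.

We answer this question for fixed width and long inputs. Our contributions are as follows.

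1. We find the asymptotic dimension of the set of TT-Networks that have a shallow equivalent of width $R$, both for sublinear $R$ and for superlinear but subexponential $R$ (Theorem 1 and Table 1).
2. We characterize the TT-Networks with subexponential shallow equivalents by the number of paths in their graph of connections (Theorem 2).
3. For equal TT-cores, we prove a dichotomy between polynomial and exponential shallow width (Theorem 3).

## 2 Networks and the exceptional set

The networks we consider map a sequence of feature vectors $x_1,\dots,x_d$, each of length $n$, to the score $\langle\mathcal X,\,x_1\otimes\cdots\otimes x_d\rangle$. A recurrent *TT-Network* of width $r$ computes this score as
$$G_1(x_1)G_2(x_2)\cdots G_d(x_d),\qquad G_k(x)=\sum_{i=1}^n x^i\,G_k[i].$$
The *slices* $G_k[i]$ are $r\times r$ matrices, except that they are rows for $k=1$ and columns for $k=d$. A shallow *CP-Network* of width $R$ writes $\mathcal X$ as a sum of $R$ tensors of rank one. The least such $R$ is $\operatorname{rank}_{CP}\mathcal X$.

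Let $\mathcal M_r$ be the variety of tensors computed by TT-Networks of width $r$. For $n,r\ge2$ we study
$$B_R=\{\mathcal X\in\mathcal M_r:\ \operatorname{rank}_{CP}\mathcal X\le R\}.$$
By Holtz et al. (2012), with $r_k=\min(r,n^k,n^{d-k})$,
$$\dim\mathcal M_r=\sum_{k=1}^d n\,r_{k-1}r_k-\sum_{k=1}^{d-1}r_k^2=(n-1)r^2d+O_{n,r}(1).\tag{1}$$

We work over $\mathbb C$. The dimension results hold over $\mathbb R$ as well: our examples are real, and the real points of a complex variety of dimension $m$ have real dimension at most $m$.

## 3 Tensor formats and notation

### 3.1 Matricizations

Let $\rho(\mathcal X)$ be the largest rank of a matricization of $\mathcal X$, over all ways of dividing the modes into rows and columns. Either group may be empty. The function $\rho$ is subadditive, so $\rho(\mathcal X)\le\operatorname{rank}_{CP}\mathcal X$. It does not increase when a linear functional is applied to a group of modes, as one sees by placing that group among the rows.

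### 3.2 Trains

A *train* consists of spaces $V_0,\dots,V_d$ of row vectors and linear maps $G_k(x):V_{k-1}\to V_k$ that depend linearly on $x\in\mathbb C^n$. We say that $V_k$ sits at *bond* $k$ and $G_k$ at *site* $k$.

For $s\le t$, extend the product $G_{s+1}(x_{s+1})\cdots G_t(x_t)$ linearly to a map $G_{s,t}(p)$ defined for $p\in(\mathbb C^n)^{\otimes(t-s)}$. If $h\in V_s$ and $\varphi\in V_t^*$, then $hG_{s,t}\varphi$ is a tensor of order $t-s$, called a *window tensor*.

A train is *observable* if, at each site $k$, no nonzero vector is killed by all the $G_k(x)$. It is *reachable* if the transposed train, read from right to left, is observable. Every nonzero $\mathcal X\in\mathcal M_r$ has a *minimal train*, unique up to changes of bases. It is observable and reachable, $V_0=V_d=\mathbb C$, and $\dim V_k\le r$ is the rank of the matricization with the first $k$ modes as rows (Oseledets, 2011; Holtz et al., 2012).

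A *subtrain* is a family of subspaces $W_k\subset V_k$ with $W_{k-1}G_k(x)\subset W_k$ for all $k$ and $x$. Window tensors of a subtrain, or of the quotient by a subtrain, are window tensors of the original train.

### 3.3 Paths

Choose a basis in every $V_k$. Join a basis vector of $V_{k-1}$ to one of $V_k$ if the corresponding entry of $G_k(x)$ is not identically zero. Expanding the matrix product writes $\mathcal X$ as a sum of rank-one tensors, one for each path from bond $0$ to bond $d$. Let $\pi(\mathcal X)$ be the least number of such paths, over all choices of bases in the minimal train. Then
$$\rho(\mathcal X)\le\operatorname{rank}_{CP}\mathcal X\le\pi(\mathcal X).\tag{2}$$

## 4 Recurrent architectures with small shallow equivalents

The obvious members of $B_R$ are the tensors of CP-rank at most $r$, whose TT-cores can be taken diagonal. For $d\ge r$ they give
$$\dim B_r\ge(n-1)r(d-r).\tag{3}$$
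Indeed, consider $\sum_{a=1}^r v_{1,a}\otimes\cdots\otimes v_{d,a}$. For $k\le r$, let $v_{k,a}$ be the second standard basis vector if $k=a$ and the first otherwise. For $k>r$, let $v_{k,a}$ have first coordinate $1$ and leave its other coordinates free. Each free coordinate then appears as an entry of the tensor.

A much larger family uses state $1$ to wait, states $2,\dots,r-1$ to process a block of the input, and state $r$ to hold the result. Its slices lie in the algebra
$$\mathfrak p=\left\{\begin{pmatrix}*&*&*\\0&*&*\\0&0&*\end{pmatrix}\ \text{with diagonal blocks of sizes }1,\ r-2,\ 1\right\},\qquad \dim\mathfrak p=r^2-2r+3.$$

**Proposition 1.** *Let $b=\lceil\log_n r\rceil$ and $2b+1<\ell\le d$. If $R\ge dn^\ell$, then*
$$\dim B_R\ge(n-1)(r^2-2r+3)\lfloor d/\ell\rfloor(\ell-2b-1).$$

*Proof.* Let $e_1,\dots,e_r$ be the standard row vectors. Let $N$ be the shift given by $e_\alpha N=e_{\alpha+1}$ and $e_rN=0$, and let $\Pi$ be the coordinate projection onto $e_1$ and $e_r$. Both matrices lie in $\mathfrak p$. We choose square slices at all sites and put $\mathcal X=e_1G_1\cdots G_d\,e_r^\top$.

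Form $q=\lfloor d/\ell\rfloor$ consecutive blocks of $\ell$ sites. Each block consists of the following, in this order:

- $b$ sites, numbered $j=0,\dots,b-1$, with slices $G[i]=N^{(i-1)n^j}$;
- $\ell-2b-1$ free sites, with $G[1]=I$ and arbitrary $G[2],\dots,G[n]\in\mathfrak p$;
- $b$ sites like the first $b$;
- one site with $G[1]=\Pi$ and all other slices zero.

At any leftover sites, put $G[1]=I$ and set the other slices to zero.

Choose an index $i\ge2$ at one free site $k$. At the two groups of $b$ sites in its block, choose the indices that encode $\alpha-1$ and $r-\beta$ in base $n$. Choose index $1$ everywhere else. The resulting entry of $\mathcal X$ is
$$e_1N^{\alpha-1}G_k[i]N^{r-\beta}e_r^\top=G_k[i]_{\alpha\beta}.$$
So every free parameter is an entry of $\mathcal X$, and the family has the stated dimension.

Let $M_j$ be the product of the cores in block $j$, viewed as a matrix whose entries are tensors. Its shape gives $e_1M_j=a_je_1+Y_je_r$ and $e_rM_j=c_je_r$. Here $a_j$ and $c_j$ are products of corner entries, so they have rank at most one. Up to a rank-one factor on the leftover sites,
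$$\mathcal X=\sum_{j=1}^q a_1\otimes\cdots\otimes a_{j-1}\otimes Y_j\otimes c_{j+1}\otimes\cdots\otimes c_q.\tag{4}$$
Each $Y_j$ has $n^\ell$ entries, so $\operatorname{rank}_{CP}\mathcal X\le dn^\ell$. ∎

The score (4) is a weighted sum of local scores. Its shallow width can be kept polynomial in both $d$ and $r$. For $r\ge n$ and $R=dr^C$, Proposition 1 gives a fraction at least $1-2/r-O(1/C)$ of the dimension of $\mathcal M_r$ as $d\to\infty$.

## 5 Theoretical analysis

We first show that the two families of Section 4 have asymptotically the largest possible dimensions in their ranges of $R$. We then describe all networks of subexponential CP-rank.

### 5.1 Threads

A *thread* on the bonds $[s,t]$ is a sequence of nonzero vectors $h_k\in V_k$, $s\le k\le t$, such that
$$h_{k-1}G_k(x)\in\mathbb Ch_k\quad\text{for all }x\tag{5}$$
whenever $s<k\le t$. In Proposition 1, the state that holds the result is a thread. The next lemma shows that a small CP-rank forces such a state to exist at almost all sites.

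**Lemma 1.** *Consider an observable train with $1\le\dim V_k\le r$ for all $k$. Suppose that $\rho(hG_{0,d}\varphi)\le F$ for all $h$ and $\varphi$. Then there are nonzero vectors $h_k\in V_k$ for which (5) holds at all but at most $3r^4\log_2(rF)$ sites.*

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. For a nonzero $g\in V_s$ and $u\ge s$, let $g[u]\subset V_u$ be the space of all vectors $gG_{s,u}(p)$. It is nonzero by observability. The vector $g$ starts a thread on $[s,t]$ exactly when $\dim g[u]=1$ for all $u\in[s,t]$.

Put $t_0=0$, and let $t_{j+1}$ be the first bond such that $[t_j,t_{j+1}]$ has no thread. Stop when $[t_J,d]$ has a thread. Taking threads on the intervals $[t_j,t_{j+1}-1]$ and on $[t_J,d]$, we obtain (5) outside the sites $t_1,\dots,t_J$. It remains to bound $J$.

*Step 1: a short list of bonds.* Fix an interval $[t_j,t_{j+1}]$. For $g\in V_{t_j}$, the $2\times2$ minors of the map $p\mapsto gG_{t_j,v}(p)$ are quadratic forms in $g$. Let $Q_u$ be the span of these forms over all $v\in[t_j,u]$. As $u$ runs through the interval, $Q_u$ grows at most $r^2$ times. *Mark* the bonds at which it grows, and mark $t_j$. For every nonzero $g\in V_{t_j}$, the first $u$ with $\dim g[u]\ge2$ is marked, because all of $Q_{u-1}$ vanishes at $g$ and $Q_u$ does not.

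Collect the intervals into $\lfloor J/r\rfloor$ consecutive *groups* of $r$ intervals, ignoring the remainder. Each group has at most $K=2r^3$ marked bonds.

*Step 2: every state can be split.* Let $[s,t]$ be a group, with interval endpoints $s=s_0<\dots<s_r=t$, and let $h\in V_s$ be nonzero. We claim that there are a marked bond $u$, a subspace $H\subset h[u]$, a bond $v\in(u,t]$ and a tensor $q$ such that the restriction of $G_{u,v}(q)$ to $H$ is neither zero nor injective. Write $L_j=h[s_j]$.

Suppose first that, for some $j<r$, a nonzero $g\in L_j$ has $\dim g[s_{j+1}]=1$. Since $[s_j,s_{j+1}]$ has no thread, there is a first bond $u<s_{j+1}$ with $\dim g[u]\ge2$, and it is marked. Take $H=g[u]$, $v=s_{j+1}$, and any $q$ that does not kill $H$.

Otherwise, the $r$ numbers $\dim L_1,\dots,\dim L_r$ all lie between $2$ and $r$. Hence $\dim L_{j+1}\le\dim L_j$ for some $1\le j<r$. Take $u=s_j$, $v=s_{j+1}$ and $H=L_j$. The maps $G_{u,v}(q):H\to L_{j+1}$ form a linear space. Its dimension is at least two, because its values at any one nonzero vector span at least two dimensions. This space contains a nonzero map that is not injective. That is clear if $\dim L_{j+1}<\dim H$, and in the case of equality the determinant has a zero on every complex projective line. The claim follows.

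Choose $p_1,p_2$ so that $hG_{s,u}(p_1)$ is a nonzero vector of $H$ killed by $G_{u,v}(q)$, while $hG_{s,u}(p_2)$ is not killed. By observability, we can extend $q$ to a tensor $q_2$ on the sites $(u,t]$, and choose $q_1$ on the same sites, so that the vectors $h_{ab}=hG_{s,u}(p_a)G_{u,t}(q_b)$ satisfy
$$h_{11}\ne0,\qquad h_{22}\ne0,\qquad h_{12}=0.\tag{6}$$

*Step 3: a random matricization.* In each group $[s,t]$, choose a marked bond $u$ uniformly and independently. Assign the sites $(s,u]$ to the rows and the sites $(u,t]$ to the columns. Assign the sites after the last group, and the output space $V_d$, to the columns.

For $h\in V_s$, where $s$ is an endpoint of a group, let $T(h)$ be the resulting matricization of $hG_{s,d}$. Put
$$\mu_s=\inf_{0\ne h\in V_s}\mathbb E\operatorname{rank}T(h).$$
At the end of the last group this number is at least $1$.

Consider a group $[s,t]$ and a nonzero $h\in V_s$. Fix the inputs in the group so that $h$ is sent to a nonzero $h'\in V_t$. Whichever bond is chosen, $\operatorname{rank}T(h)\ge\operatorname{rank}T(h')$. With probability at least $1/K$, the chosen bond is the one from Step 2. In that event, applying $p_1,p_2$ to the rows and $q_1,q_2$ to the columns of $T(h)$ gives, by (6),
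$$\begin{pmatrix}T(h_{11})&0\\T(h_{21})&T(h_{22})\end{pmatrix}.$$
This matrix has rank at least $\operatorname{rank}T(h_{11})+\operatorname{rank}T(h_{22})$. The vectors $h'$ and $h_{ab}$ do not depend on the choices in later groups. Therefore $\mu_s\ge(1+1/K)\mu_t$.

The hypothesis gives $\mu_0\le rF$. Since $(1+1/K)^K\ge2$, we get $\lfloor J/r\rfloor\le K\log_2(rF)$, and so $J\le3r^4\log_2(rF)$. ∎

The matricization must be adapted to the network. If two unrelated trains occupy the odd and the even sites, the odd–even matricization used by Khrulkov et al. has rank one, although the CP-rank can be exponential.

### 5.2 The dimension of the exceptional set

**Lemma 2.** *Fix a finite list of unital algebras of $r\times r$ matrices, each of dimension at most $m$. Consider the TT-Networks of width $r$ for which there is a set $Z\supset\{1,d\}$ of at most $z$ sites such that, on each maximal interval of sites outside $Z$, all slices lie in one algebra from the list. Their tensors lie in an algebraic set of dimension at most $(n-1)md+nr^2z$.*

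*Proof.* There are finitely many choices of $Z$ and of the algebras, so fix them. The cores then range over a linear space. It suffices to treat the dense subset on which $G_k[1]$ is invertible for all $k\notin Z$.

On a maximal interval $(s,t]$ outside $Z$, put $g_s=I$ and $g_k=G_{s+1}[1]\cdots G_k[1]$. Replace each $G_k$ in the interval by $g_{k-1}G_kg_k^{-1}$, and replace $G_{t+1}$ by $g_tG_{t+1}$. The tensor is unchanged, the slices on the interval remain in their algebra, and every $G_k[1]$ on the interval becomes $I$. At most $(n-1)md+nr^2z$ parameters remain. ∎

**Theorem 1.** *For all $n,r,d\ge2$ and $R\ge1$,*
$$\dim B_R\le(n-1)rd+nr^2(2R+2),\tag{7}$$
$$\dim B_R\le(n-1)(r^2-2r+3)d+nr^2\bigl(6r^4\log_2(rR)+2\bigr).\tag{8}$$
*Consequently, for fixed $n,r\ge2$ and $R=R(d)$,*
$$\lim_{d\to\infty}\frac{\dim B_R}{\dim\mathcal M_r}=\begin{cases}\dfrac1r&\text{if }R\ge r\text{ and }R=o(d),\\[3mm]1-\dfrac{2r-3}{r^2}&\text{if }R/d\to\infty\text{ and }\log R=o(d).\end{cases}$$

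*Proof.* Let $\mathcal X\in B_R$ be nonzero.

*Proof of (7).* A shortest CP-decomposition writes $\mathcal X$ as $\lambda\Delta_1\cdots\Delta_d\mathbf 1^\top$, where $\lambda$ is a row vector and the $\Delta_k(x)$ are diagonal matrices of size at most $R$. Their diagonal entries are nonzero linear forms. For each $k$, choose $\xi_k$ with $\Delta_k(\xi_k)$ invertible. By moving scalars into $\lambda$, we may assume that $\Delta_k(\xi_k)=I$.

Let $L_k$ be the space of all vectors $\lambda\Delta_{0,k}(p)$, and let $N_k=\{h:\ h\Delta_{k,d}\mathbf 1^\top=0\}$. The spaces $V_k=L_k/(L_k\cap N_k)$, with the induced maps, form the minimal train of $\mathcal X$. In particular $\dim V_k\le r$.

Because $\Delta_k(\xi_k)=I$, we have $L_{k-1}\subset L_k$ and $N_{k-1}\subset N_k$. At most $2R$ of these inclusions are strict. Let $Z$ consist of the corresponding sites together with $1$ and $d$. On an interval of sites outside $Z$, the spaces $L$ and $N$ are constant, and they are invariant under all the $\Delta_k(x)$ in the interval. The induced operators on $L/(L\cap N)$ commute and are diagonalizable, so they have a common eigenbasis. Pad the cores with zeros to size $r$, and apply Lemma 2 with the algebra of diagonal matrices.

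*Proof of (8).* We have $\rho(\mathcal X)\le R$. Apply Lemma 1 to the minimal train and to its transpose. This gives nonzero $h_k\in V_k$ and $\varphi_k\in V_k^*$, and a set $Z\supset\{1,d\}$ of at most $6r^4\log_2(rR)+2$ sites, such that
$$h_{k-1}G_k(x)=c_k(x)h_k,\qquad G_k(x)\varphi_k=a_k(x)\varphi_{k-1}\qquad(k\notin Z).$$
The linear forms $c_k$ and $a_k$ are nonzero, by observability and reachability. Evaluating $h_{k-1}G_k(x)\varphi_k$ in two ways gives
$$c_k(x)\,h_k\varphi_k=a_k(x)\,h_{k-1}\varphi_{k-1}.$$
So along an interval of sites outside $Z$, the numbers $h_k\varphi_k$ are either all zero or all nonzero.

If they are all zero, choose a basis of $V_k$ that contains $h_k$ and has exactly one vector outside $\ker\varphi_k$. Give that vector the index $1$, give $h_k$ the index $r$, and pad with zeros. The slices on the interval then lie in $\mathfrak p$.

If they are all nonzero, use $h_k$ together with a basis of $\ker\varphi_k$. After padding, the slices are block diagonal with blocks of sizes $r-1$ and $1$. This algebra has dimension $r^2-2r+2<\dim\mathfrak p$. Lemma 2 now gives (8).

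*The limits.* The first follows from (1), (3) and (7). For the second, take $\ell=\lfloor\log_n(R/d)\rfloor$ in Proposition 1. Then $\ell\to\infty$ and $\ell=o(d)$, so the lower bound matches (8) up to $o(d)$. ∎

**Table 1.** The limiting value of $\dim B_R/\dim\mathcal M_r$.

| Allowed shallow width | Fraction | For $r=10$ | Attained by |
|---|---|---|---|
| $r\le R=o(d)$ | $1/r$ | $0.10$ | diagonal cores |
| $R/d\to\infty$, $\log R=o(d)$ | $1-(2r-3)/r^2$ | $0.83$ | sums of local scores |
| $R\ge n^d$ | $1$ | $1$ | all TT-Networks |

The proof of (8) uses only $\rho(\mathcal X)\le R$, which is a closed condition. So the second row is unchanged if we also allow limits of shallow networks of width $R$.

Both conditions of the form $o(d)$ are needed. If $R\ge\varepsilon d$, use Proposition 1 with a large fixed $\ell$ on a small fraction of the sites, use diagonal cores on the rest, and take the tensor product. The dimensions add up to a bounded error, so the fraction exceeds $1/r$. If $\log R\ge\varepsilon d$, we can likewise use an arbitrary TT-Network on a small fraction of the sites and exceed the second value.

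### 5.3 Small CP-rank comes from few paths

By (2), a network with few paths has small CP-rank. We now prove a converse.

Call a train *$\nu$-straight* if one can choose bases, and at most one preferred outgoing edge at each basis vector, so that every path between any two bonds uses at most $\nu$ edges that are not preferred.

We will use the following observation. Given a chain of subtrains, choose bases in its successive quotients, called *layers*, and lift them. A path can only stay in its layer or descend, and the edges within a layer are exactly that layer's own edges. If every layer is $\nu$-straight and every path meets at most $m$ layers, the train is therefore $m(\nu+1)$-straight.

**Lemma 3.** *For all $r$ and $F\ge1$ there is a number $\nu(r,F)$ with the following property. Every train with $\dim V_k\le r$ whose window tensors all have $\rho\le F$ is $\nu(r,F)$-straight.*

*Proof.* We use induction on $r$, the case $r=0$ being empty.

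Suppose first that the train is observable, and discard any initial zero spaces. By Lemma 1, removing $J\le3r^4\log_2(rF)$ sites leaves intervals that carry threads. On each interval, the thread spans a $0$-straight subtrain whose quotient has dimensions at most $r-1$. So the whole train is $\nu'$-straight, with $\nu'=(J+1)(\nu(r-1,F)+2)$.

In general, for $0\le\tau<d$ define a subtrain $K^\tau$ by
$$K^\tau_k=\{h\in V_k:\ hG_{k,\tau+1}=0\}\quad(k\le\tau),\qquad K^\tau_k=0\quad(k>\tau).$$
Put $K^{-1}=0$ and $K^d=V$. These subtrains form a chain. The layer $K^\tau/K^{\tau-1}$ vanishes after bond $\tau$, and the definition shows that it is observable on $[0,\tau]$. Hence the first case applies to it.

Consider a path that ends at bond $t$. Every layer it meets has index $\tau\ge t$ and is nonzero at some bond up to $t$. By observability, each of these layers is nonzero at bond $t$. There are thus at most $r$ of them, which completes the induction. ∎

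To apply Lemma 3 when $\rho$ is large, we need to know that $\rho$ is roughly multiplicative across a bond.

**Lemma 4.** *Let $\dim V\le r$. Let $Y$ be a $V$-valued tensor, let $g\mapsto X_g$ be a linear map from $V$ to tensors on other modes, and let $T$ be their contraction along $V$. If $\varphi\in V^*$ and $Y\varphi\ne0$, then some $g\in V$ with $g\varphi\ne0$ satisfies*
$$\rho(T)\ge\rho(Y\varphi)\,\rho(X_g)/r^2.$$

*Proof.* Matricize $Y$ so that $Y\varphi$ has rank $y=\rho(Y\varphi)$. Let $\Psi$ be the span of those $\psi\in V^*$ with $\operatorname{rank}Y\psi<y/r$. Every $\psi\in\Psi$ has $\operatorname{rank}Y\psi<y$, so $\varphi\notin\Psi$. Choose $g$ that annihilates $\Psi$ and has $g\varphi\ne0$. Matricize the other modes so that $X_g$ has rank $\rho(X_g)$.

Put $m=\lceil\rho(X_g)/r\rceil$. We choose rows $u_1,\dots,u_m$ and columns $v_1,\dots,v_m$ such that
$$u_jX_gv_j\ne0,\qquad u_iX_{g'}v_j=0\quad\text{for all }i<j\text{ and all }g'\in V.$$
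At step $j$, the second requirement imposes at most $r(j-1)<\operatorname{rank}X_g$ linear conditions on $v_j$. We can therefore choose $v_j$ with $X_gv_j\ne0$, and then choose $u_j$.

Applying these vectors to $T$ gives a block triangular matrix with diagonal blocks $Y\psi_j$, where $\psi_j$ is the functional $g'\mapsto u_jX_{g'}v_j$. Since $g\psi_j\ne0$, we have $\psi_j\notin\Psi$. So each of the $m$ diagonal blocks has rank at least $y/r$. ∎

**Theorem 2.** *For every $r$ there is a constant $C_r$ such that every nonzero $\mathcal X\in\mathcal M_r$ satisfies*
$$\operatorname{rank}_{CP}\mathcal X\le\pi(\mathcal X)\le\sum_{j\le\nu}\binom djr^j,\qquad \nu=C_r\bigl(1+\log_2\rho(\mathcal X)\bigr).$$
*In particular, for fixed $r$, a sequence of TT-Networks has shallow equivalents of width $e^{o(d)}$ if and only if its minimal trains have $e^{o(d)}$ paths in suitable bases.*

*Proof.* In the minimal train, write $X_h=hG_{k,d}$ for $h\in V_k$. For nonzero $h$ we have $1\le\rho(X_h)\le\rho(\mathcal X)$, by observability and reachability. Fixing an input does not increase $\rho$, so the spaces
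$$W^j_k=\operatorname{span}\{h\in V_k:\ \rho(X_h)<2^j\}$$
form a chain of subtrains. It runs from $W^0=0$ to the whole train in at most $1+\log_2\rho(\mathcal X)$ steps.

A nonzero window tensor of the layer $W^j/W^{j-1}$ has the form $hG_{s,t}\varphi$, where $h\in W^j_s$ and $\varphi$ vanishes on $W^{j-1}_t$. Apply Lemma 4 with $V=W^j_t$, $Y=hG_{s,t}$ and $T=X_h$. The vector $g$ it provides lies outside $W^{j-1}_t$, so $\rho(X_g)\ge2^{j-1}$. By subadditivity, $\rho(X_h)\le r2^j$. Hence
$$\rho(hG_{s,t}\varphi)\le r^2\rho(X_h)/\rho(X_g)\le2r^3.$$
By Lemma 3, every layer is $\nu(r,2r^3)$-straight. The whole train is then $\nu$-straight, with $C_r=\nu(r,2r^3)+1$.

A path from bond $0$ to bond $d$ is determined by the sites at which it takes an edge that is not preferred, together with the endpoints of those edges. This gives the bound on $\pi(\mathcal X)$. If the CP-rank is $e^{o(d)}$, then $\nu=o(d)$ by (2), and the bound is $e^{o(d)}$. ∎

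### 5.4 Equal TT-cores

Now fix linear maps $u$, $A$ and $w$, with values in rows, square matrices and columns of size $r$. For each $d$, let $\mathcal X_d$ be the tensor
$$u(x_1)A(x_2)\cdots A(x_{d-1})w(x_d).$$
By the standard reduction of weighted automata (Berstel and Reutenauer, 2011), we may decrease $r$, without changing any $\mathcal X_d$, until the values of the products $uA\cdots A$ span all rows and those of $A\cdots Aw$ span all columns. Products with at most $r-1$ factors $A$ then suffice. We assume this reduction has been made.

Consider the composition factors of $\mathbb C^r$ under the action of the matrices $A(x)$. Call a factor a *cycle* if it has a basis $g_0,\dots,g_{p-1}$ with $g_jA(x)\in\mathbb Cg_{j+1\bmod p}$ for all $j$ and $x$.

**Theorem 3.** *If every composition factor is a cycle, then $\operatorname{rank}_{CP}\mathcal X_d=O(d^{r-1})$. Otherwise there is $c>0$ such that $\max_{0\le j\le2r}\operatorname{rank}_{CP}\mathcal X_{d+j}\ge e^{cd}$ for all large $d$.*

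*Proof.* A cycle is $0$-straight, and a path changes composition factor at most $r-1$ times. Counting paths gives the first statement.

Let $S$ be a factor that is not a cycle. Then $\dim S\ge2$. The common kernel of the $A(x)$ on $S$ is invariant, hence zero, so the constant train on $S$ is observable. We show that its threads have bounded length.

Suppose not. The starting points of threads of length $m$ form nested nonempty closed subsets of $\mathbb P(S)$, so there is an infinite thread $h_0,h_1,\dots$. For a sequence $\gamma=(\gamma_1,\gamma_2,\dots)$ of nonzero linear forms, let $E_\gamma$ be the space of those $g\in S$ for which
$$gA(x_1)\cdots A(x_m)=\gamma_1(x_1)\cdots\gamma_m(x_m)\,g^{(m)}$$
holds for every $m$, with some vector $g^{(m)}$. The map $g\mapsto g^{(m)}$ is linear and injective, and it sends $E_\gamma$ into the space belonging to the $m$-th shift of $\gamma$.

Consider finitely many such sequences, any two of which are nonproportional at infinitely many positions. Nonzero vectors taken from their spaces are linearly independent. Indeed, to isolate one vector, kill each of the others at a separate position, using inputs on which its own forms do not vanish.

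The vectors $h_0,\dots,h_r$ are dependent, and they belong to successive shifts of one sequence $\gamma$. Hence $\gamma$ is eventually periodic up to scalars. After shifting and rescaling, we may assume it is periodic, with $p$ its least period up to scalars, and that $E_\gamma\ne0$. Let $g$ be an eigenvector of the map $g\mapsto g^{(p)}$ on $E_\gamma$. The vectors $g,g^{(1)},\dots,g^{(p-1)}$ are independent and span an invariant subspace. They therefore exhibit $S$ as a cycle, which is a contradiction.

So for some $\ell$ there is no thread across $\ell$ consecutive sites. Let $F_d$ be the largest value of $\rho$ on a window tensor of length $d$ of this constant train. Lemma 1 gives $\lfloor d/\ell\rfloor\le3r^4\log_2(rF_d)$, so $F_d$ grows exponentially. By the reduction, every such window tensor is a linear combination of at most $r^2$ tensors, each obtained by fixing some inputs of an $\mathcal X_{d+j}$ with $2\le j\le2r$. One of these $\mathcal X_{d+j}$ has CP-rank at least $F_d/r^2$. ∎

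## 6 Related work

Cohen et al. (2016) and Khrulkov et al. (2018) show that the exceptional sets for convolutional and recurrent tensor networks have measure zero. Levine et al. (2017) use matricization ranks to study deep recurrent networks. For rectifier networks, Khrulkov et al. (2019) find an open set of recurrent networks whose grid tensors have shallow width one. We know of no earlier estimate of the dimension of the exceptional set for multiplicative networks beyond positive codimension, and of no description of its members. Draisma and Kuttler (2014) study tensors of growing order with bounded matricization ranks, with a view to their defining equations.

Several of our tools have precedents. The block triangular form $\mathfrak p$ is the standard way to write a sum of local terms as a matrix product operator (McCulloch, 2007; Crosswhite and Bacon, 2008). What is new here is that this form has the largest possible dimension. Random partitions of the variables are used for rank lower bounds by Raz (2009). The increasing chains in the proof of (7) reflect the familiar monotonicity of rank under Khatri–Rao products. The greedy choice in Lemma 4 is a standard technique for spaces of matrices of high rank; see Briët et al. (2024) for related arguments.

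Theorem 3 is analogous to the dichotomy between polynomial and exponential growth for regular languages (Szilard et al., 1992). Florido-Llinàs et al. (2025) develop a structure theory for uniform matrix product states with a boundary, which are closely related to networks with equal cores.

## 7 Conclusion

The recurrent networks with small shallow equivalents have measure zero, but they retain all except about a fraction $2/r$ of the degrees of freedom of the model. A shallow width barely above linear in $d$ reaches this value, and no subexponential width improves on it. Sums of local scores attain it, and every network of subexponential shallow width has few paths in suitable bases.

These results concern exact representation with fixed recurrent width. They do not determine the dimension at the two transition scales $R\asymp d$ and $\log R\asymp d$. They also leave open whether networks trained on natural data lie near the family (4). This could be tested by looking for approximate threads in trained cores.
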